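# The Widest Zone of Normal Convergence for a Heavily Trimmed Mean

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how far the zone in Cramér type large deviation theorems for trimmed $L$-statistics can be extended by any assumption on the underlying distribution. We treat the trimmed mean with fixed positive trimming proportions. For every distribution, all centering and scaling sequences, every $t\ge3$ and all large $n$, the normal approximation to the upper tail is wrong by a factor of at least $ct/\log t$ somewhere in the range $0\le x\le t\sqrt n$. Here $c>0$ depends only on the trimming proportions. Conversely, take a distribution that has mass strictly between its two trimming quantiles, and whose quantile function is continuous at the trimming levels. We change it in arbitrarily small neighborhoods of these quantiles so that the trimmed mean, in its integral form and suitably centered, has normal tails in a zone $0\le x\le t_0\sqrt n$ with $t_0>0$. The widest possible zone therefore has exact order $\sqrt n$.

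## 1. Introduction and main results

Let $X_1,X_2,\dots$ be independent observations with distribution function $F$ and left-continuous quantile function $Q=F^{-1}$. Write $X_{1:n}\le\dots\le X_{n:n}$ for the order statistics and $F_n$ for the empirical distribution function. Fix $0<\alpha<1-\beta<1$, and put $\gamma=1-\alpha-\beta$, $k=\lfloor n\alpha\rfloor$, $m=\lfloor n\beta\rfloor$. We study the trimmed mean

$$L_n=\frac1n\Big(w_1X_{k+1:n}+\sum_{i=k+2}^{n-m-1}X_{i:n}+w_2X_{n-m:n}\Big),\tag{1.1}$$

whose end weights $w_1,w_2\in[0,1]$ may depend on $n$. The usual version has $w_1=w_2=1$. The weights $w_1^0=k+1-n\alpha$ and $w_2^0=m+1-n\beta$ give the integral version

$$S_n=\int_\alpha^{1-\beta}F_n^{-1}(u)\,du.\tag{1.2}$$

The two agree when $n\alpha$ and $n\beta$ are integers.

Given $\mu_n\in\mathbb R$ and $\sigma_n>0$, put $F_{L_n}(x)=\mathbf P\{\sqrt n(L_n-\mu_n)/\sigma_n\le x\}$. Let $\Phi$ be the standard normal distribution function. A zone of normal convergence is a range of $x$ in which, uniformly,

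$$1-F_{L_n}(x)=[1-\Phi(x)](1+o(1)),\qquad F_{L_n}(-x)=\Phi(-x)(1+o(1)).\tag{1.3}$$

Gribkova [5], improving on Callaert et al. [3], proved (1.3) for trimmed $L$-statistics with a Lipschitz weight function. If $Q$ is Hölder of order $\varepsilon\le1$ near $\alpha$ and $1-\beta$, her zone is $x=o(n^{\varepsilon/(2(2+\varepsilon))})$, so at best $x=o(n^{1/6})$. How much wider can it become under further assumptions on $F$, or with another normalization?

For the untrimmed mean the answer is classical. Under Cramér's condition the zone is $o(n^{1/2-1/j})$, where $j\ge3$ is the order of the first nonzero cumulant beyond the variance. Only the normal law has wider zones than all of these, and its zone is unlimited (see [10, 12]). Trimming changes both facts. We show that no distribution has a zone wider than $C\sqrt n$, while a dense set of distributions have zones of order $\sqrt n$.

Our approach is to treat (1.3) as an inverse problem for $F$. At $x$ of order $\sqrt n$, it prescribes both the exponential rate of the tail and the factor in front of the exponential. Near the origin, we solve these two equations for the two pieces of $Q$ around the trimming points. Far from the origin, we show that the first equation forces the second to fail.

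We briefly recall related work. Cramér type theorems for smooth weights are due to Vandemaele and Veraverbeke [14] and to Bentkus and Zitikis [2]. Logarithmic zones under trimming are treated in Gribkova [6]. Groeneboom et al. [8] and Gao and Zhao [4] give asymptotics for the logarithm of the tail. For smooth $F$, Gribkova and Helmers [7] obtain an Edgeworth expansion for the trimmed mean, and Helmers et al. [9] obtain saddlepoint approximations. Oliveira et al. [11] prove relative error bounds under vanishing trimming. We know of no published limit on the zone that holds for all $F$, and of no example with a zone of order $\sqrt n$.

We now state the results. Measure the error in the upper tail by

$$\mathcal E_n(t)=\sup_{0\le x\le t\sqrt n}\Big|\log\frac{1-F_{L_n}(x)}{1-\Phi(x)}\Big|\in[0,\infty].$$

**Theorem 1.1.** *There are constants $c,C>0$, depending only on $\alpha$ and $\beta$, with the following property. For every $F$, all end weights in (1.1), all sequences $\mu_n\in\mathbb R$, $\sigma_n>0$, and every $t\ge3$,*

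$$\liminf_{n\to\infty}\mathcal E_n(t)\ge\log t-\log\log t-C.\tag{1.4}$$

*If $L_n=S_n$ and $\mu_n,\sigma_n$ do not depend on $n$, the right side can be replaced by $ct^2-C$.*

No smoothness or moment condition is imposed. The bound (1.4) covers both normalizations in [5], by the asymptotic and by the exact variance.

**Corollary 1.1.** *There is $t_1=t_1(\alpha,\beta)<\infty$ such that the first relation in (1.3) fails in the range $0\le x\le t_1\sqrt n$, for every $F$, for every normalization, and along every subsequence.*

For the converse, let $\xi_\nu=Q(\nu)$ and let $W=\xi_\alpha\vee(X_1\wedge\xi_{1-\beta})$ be the Winsorized observation. Put

$$\mu=\int_\alpha^{1-\beta}Q(u)\,du,\qquad \sigma^2=\operatorname{Var}W,\qquad \kappa_3=\mathbf E(W-\mathbf EW)^3,$$

$$d_1=\mathbf EW-\xi_\alpha,\qquad d_2=\xi_{1-\beta}-\mathbf EW,\qquad \Delta=\beta(1-\alpha)d_2^2-\alpha(1-\beta)d_1^2.$$

We start from a distribution function $F_0$ satisfying two assumptions.

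**(i)** *$F_0^{-1}$ is continuous at $\alpha$ and $1-\beta$.*

**(ii)** *$F_0$ gives positive mass to the open interval between its quantiles $\xi_\alpha$ and $\xi_{1-\beta}$.*

**Theorem 1.2.** *Let $F_0$ satisfy* (i) *and* (ii)*, and let $\eta>0$. There exist a distribution function $F$ and numbers $\theta\in\mathbb R$, $t_0>0$ with the following properties.*

*(a) $F$ has the same quantiles $\xi_\alpha,\xi_{1-\beta}$ as $F_0$, has a positive continuous density near them, and equals $F_0$ outside their $\eta$-neighborhoods.*

*(b) Take $L_n=S_n$, $\mu_n=\mu+\theta/n$ and $\sigma_n=\sigma$, with $\mu,\sigma$ computed from $F$. Then both relations (1.3) hold uniformly in $0\le x\le t_0\sqrt n$.*

*If $\kappa_3\Delta\le0$ for $F_0$, one can take $\theta=0$.*

For example, let $\alpha=\beta$ and let $F_0$ be standard normal, so that $\theta=0$. The centering used in [5] is then $\int_{k/n}^{1-k/n}Q=\mu+O(n^{-2})$. Hence the conclusion of [5, Theorem 1.1], with its own normalization, holds for this $F$ and for $S_n$ up to $x=t_0\sqrt n$.

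**Corollary 1.2.** *Let $t^*$ be the supremum of those $t$ for which $S_n$ satisfies (1.3) in $0\le x\le t\sqrt n$, for some $F$ and some normalization. Then $0<t^*<\infty$.*

We do not determine $t^*$, and we do not know whether the growth rate in (1.4) is attained. Nonconstant weight functions are not treated here.

## 2. Our method (representation by a two-dimensional Laplace integral)

Parametrize the pairs $0<u<v<1$ by $z=(r,s)$, where $u=\alpha e^r$ and $1-v=\beta e^{-s}$. Put

$$N(\lambda,z)=\int_u^v e^{\lambda Q(\omega)}d\omega,\qquad K(\lambda,z)=\alpha r-\beta s+\gamma\log(N/\gamma).$$

Let $\zeta=Q(\omega)$, where $\omega$ has density $e^{\lambda Q}/N$ on $(u,v)$. Write $T=\mathbf E\zeta$, $V=\operatorname{Var}\zeta$, and

$$A_1=\gamma e^{r+\lambda Q(u)}/N,\qquad A_2=\gamma e^{-s+\lambda Q(v)}/N.$$

Differentiation gives

$$K_\lambda=\gamma T,\quad K_{\lambda\lambda}=\gamma V,\quad K_r=\alpha(1-A_1),\quad K_s=\beta(A_2-1).\tag{2.1}$$

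At a jump of $Q$, the last two formulas hold for one-sided derivatives, with the corresponding one-sided limits of $Q$.

Suppose that $A_1=A_2=1$ and that $p=uQ'(u)$ and $q=(1-v)Q'(v)$ exist. Differentiating (2.1), we find that the Hessian of $K$ in $z$ is $-H$, where

$$H=\frac1\gamma\begin{pmatrix}\alpha(1-\beta+\gamma\lambda p)&-\alpha\beta\\-\alpha\beta&\beta(1-\alpha-\gamma\lambda q)\end{pmatrix},\qquad \det H=\frac{\alpha\beta}\gamma D,\tag{2.2}$$

$$D=\frac{(1-\beta+\gamma\lambda p)(1-\alpha-\gamma\lambda q)-\alpha\beta}{\gamma}=1+\lambda[(1-\alpha)p-(1-\beta)q]-\gamma\lambda^2pq.\tag{2.3}$$

Write $X_{i:n}=Q(U_{i:n})$ with uniform order statistics $U_{i:n}$. Let $z_n$ correspond to $(U_{k+1:n},U_{n-m:n})$, and put $\ell=n-k-m-2$.

**Lemma 2.1.** *For every $\lambda\in\mathbb R$, every Borel function $g\ge0$ and every Borel set $\Gamma$ of values of $z$,*

$$\mathbf E\big[e^{\lambda nL_n}g(nL_n);\,z_n\in\Gamma\big]=c_n\int_\Gamma e^{nK(\lambda,z)}\phi_n\,\mathbf Eg(Y_n)\,dz.$$

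*Here $c_n\sim\frac n{2\pi}\sqrt{\alpha\beta/\gamma}$, the variable $Y_n$ is $w_1Q(u)+w_2Q(v)$ plus a sum of $\ell$ independent copies of $\zeta$, and*

$$\phi_n=A_1^{w_1^0}A_2^{w_2^0}\exp\{\lambda(w_1-w_1^0)Q(u)+\lambda(w_2-w_2^0)Q(v)\}.$$

**Proof.** The two uniform order statistics have density $\frac{n!}{k!\,\ell!\,m!}u^k(v-u)^\ell(1-v)^m$. Given them, the $\ell$ points between them form a uniform sample from $(u,v)$. The left side is therefore the integral of

$$\frac{n!}{k!\,\ell!\,m!}\,u^k(1-v)^mN^\ell e^{\lambda w_1Q(u)+\lambda w_2Q(v)}\,\mathbf Eg(Y_n)\tag{2.4}$$

with respect to $du\,dv=u(1-v)\,dz$. This gives the formula with $c_n=\frac{n!}{k!\ell!m!}\alpha^{k+1}\beta^{m+1}\gamma^\ell$. Stirling's formula completes the proof. ∎

Now assume that $Q$ has a positive continuous derivative near $\alpha$ and $1-\beta$. At $\lambda=0$ the point $z=0$ is critical and $H$ is positive definite. So there is a $C^1$ curve $z(\lambda)$ of critical points with $z(0)=0$. Put $\Lambda(\lambda)=K(\lambda,z(\lambda))$, and let $D(\lambda)$ be the value of (2.3) on this curve. Then

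$$\Lambda'=K_\lambda,\qquad \Lambda''=K_{\lambda\lambda}+(\nabla_zK_\lambda)^{\top}H^{-1}\nabla_zK_\lambda>0.\tag{2.5}$$

**Lemma 2.2.** *Under this assumption there is $\lambda_0>0$ such that, uniformly in $0\le\lambda\le\lambda_0$,*

$$\mathbf P\{S_n>\Lambda'(\lambda)\}\sim D(\lambda)^{-1/2}\,e^{n(\Lambda-\lambda\Lambda'+\lambda^2\Lambda''/2)}\big[1-\Phi(|\lambda|\sqrt{n\Lambda''})\big].$$

*The same formula holds for $\mathbf P\{S_n\le\Lambda'(\lambda)\}$, uniformly in $-\lambda_0\le\lambda\le0$.*

**Proof.** Choose a small square $\Gamma$ centered at $0$. Then choose $\lambda_0$ so that, for $|\lambda|\le\lambda_0$, the function $K(\lambda,\cdot)$ is uniformly strongly concave on $\Gamma$ and $z(\lambda)\in\frac12\Gamma$. Hoeffding's inequality gives $\mathbf P\{z_n\notin\Gamma\}=O(e^{-cn})$, which is negligible if $\lambda_0$ is small.

Put $g(y)=e^{-\lambda y}\mathbf 1_{\{y>0\}}$ and $\varepsilon_n=(1+|\lambda|\sqrt n)^{-1}$. By Lemma 2.1,

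$$\mathbf P\{S_n>\Lambda',\ z_n\in\Gamma\}=e^{n(\Lambda-\lambda\Lambda')}\,c_n\int_\Gamma e^{n(K-\Lambda)}\phi_n\,\mathbf Eg(Y_n-n\Lambda')\,dz.\tag{2.6}$$

For $z\in\Gamma$ the variables $\zeta$ are uniformly bounded, and their laws all dominate one nonzero absolutely continuous measure. Osipov's bound for the Edgeworth expansion [12, Ch. VI, §3] therefore applies uniformly. It shows that the standardized $Y_n$ has distribution function

$$\Phi(y)+\frac{\varkappa}{6\sqrt\ell}(1-y^2)\Phi'(y)+O(1/n),$$

where $\varkappa$ is the skewness of $\zeta$. The function $g$ has total variation at most $2$, and

$$\Big|\int g(\sqrt n\,y)f(y)\,dy\Big|\le2\varepsilon_n\max(\|f\|_1,\|f\|_\infty).\tag{2.7}$$

Consequently, uniformly in $\lambda$ and $z$,

$$\mathbf Eg(Y_n-n\Lambda')=\int g(\sqrt n\,y)f_{n,z}(y)\,dy+o(\varepsilon_n)=O(\varepsilon_n).$$

Here $f_{n,z}$ is a normal density with mean $\sqrt n(K_\lambda-\Lambda')+o(1)$ and variance $K_{\lambda\lambda}+o(1)$.

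It suffices to argue along a convergent sequence of values of $\lambda$. Substitute $z=z(\lambda)+h/\sqrt n$. Then $\phi_n\to1$ boundedly, and $e^{n(K-\Lambda)}\to e^{-h^\top Hh/2}$ with a Gaussian majorant. The density $f_{n,z}$ converges, uniformly and in $L^1$, to the normal density with mean $h^\top\nabla_zK_\lambda$ and variance $K_{\lambda\lambda}$. By (2.5), mixing these limits over $h\sim N(0,H^{-1})$ gives $N(0,\Lambda'')$.

By (2.2), (2.7) and dominated convergence, $c_n$ times the integral in (2.6) equals

$$D^{-1/2}\,\mathbf Eg(\sqrt{n\Lambda''}\,Z)+o(\varepsilon_n),\qquad Z\sim N(0,1).$$

The last expectation is $e^{n\lambda^2\Lambda''/2}[1-\Phi(|\lambda|\sqrt{n\Lambda''})]\asymp\varepsilon_n$. For the lower tail, use $g(y)=e^{-\lambda y}\mathbf 1_{\{y\le0\}}$ instead. ∎

These two lemmas are versions of known tools. Conditioning on two order statistics is used in [9, 11]. Lemma 2.2 is a saddlepoint formula of the kind established in [9], proved here in the form we need by the method of Bahadur and Ranga Rao [1]. In the next section, the monotonicity argument follows Topkis [13], and the use of Winsorized variables was suggested by [5].

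## 3. Proof of Theorems 1.1 and 1.2

**Proof of Theorem 1.1.** The constants $c,C$, and those implied in estimates for large $\lambda$, depend only on $\alpha$ and $\beta$. We may assume that $t$ is large. Suppose that $\mathcal E_n(t)\le B<\infty$ along a subsequence. We work along it, pass freely to further subsequences, and bound $B$ from below.

**Step 1: reduction to the Laplace transform.** Translate $F$ so that $\mu=0$. With $\Psi(u)=\alpha\vee(u\wedge(1-\beta))$ we have

$$S_n=\int[\Psi(F(y))-\Psi(F_n(y))]\,dy=O_P(n^{-1/2}),$$

since the integrand vanishes outside a fixed compact set once $\|F_n-F\|_\infty$ is small. Also $L_n-S_n=O_P(1/n)$, so $\sqrt nL_n$ is tight.

For each large fixed $x$, the probability $1-F_{L_n}(x)$ stays in a compact subinterval of $(0,1/4)$. Hence $\sqrt n\mu_n+x\sigma_n$ is bounded. Using two values of $x$, we get $\mu_n\to0$, and we may assume that $\sigma_n\to\sigma_\infty<\infty$.

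For fixed $h>0$ we have $\mathbf P\{\gamma X_1\ge h\}^{n-k}\le\mathbf P\{L_n\ge h+o(1)\}$. If $\sigma_\infty=0$, this gives $\mathbf P\{X_1>0\}\le e^{-t^2/2}<\beta$. As $\mu=0$, the function $Q$ then vanishes on $(\alpha,1-\beta+\delta)$ for some $\delta>0$. Thus $\mathbf P\{L_n>0\}\to0$ and $\liminf\mathbf P\{L_n=0\}\ge1/2$. No tail probability could then stay in a compact subinterval of $(0,1/4)$, a contradiction.

So we may rescale to $\sigma_\infty=1$. The same inequality now gives, for $0<h<t$,

$$\mathbf P\{\gamma X_1\ge h\}\le\exp\Big(-\frac{h^2}{2(1-\alpha)}\Big).\tag{3.1}$$

From now on replace $X_i$ by $X_i\wedge\frac t{2\gamma}$, and put $\tau=t\sqrt\beta/4$. Then (3.1) holds for all $h>0$. The new $L_n$ is at most the old one, and at most $t/2+o(1)$. The two differ only if more than $n\beta$ observations exceed $t/(2\gamma)$. This has probability at most $2^ne^{-n\beta t^2/8}\le e^{-n\tau^2}$.

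The ratio of $\mathbf P\{L_n>h\}$ to the tail of $N(\mu_n,\sigma_n^2/n)$ is therefore at most $e^B$ for all $h\ge\mu_n$, and at least $e^{-B}-o(1)$ for $\mu_n\le h\le\tau$. Insert these bounds in

$$Z_n(\lambda):=\mathbf Ee^{\lambda nL_n}=n\lambda\int e^{n\lambda h}\,\mathbf P\{L_n>h\}\,dh.$$

The range $h<\mu_n$ is negligible, and the corresponding normal integral concentrates near $h=\lambda$. For each $0<\lambda<\tau$ we obtain

$$\big|\log Z_n(\lambda)-n\lambda^2/2-P_n(\lambda)\big|\le B+o(1),\qquad P_n(\lambda)=n\mu_n\lambda+\tfrac n2(\sigma_n^2-1)\lambda^2.\tag{3.2}$$

**Step 2: the maximizers of $K$.** Since $Q$ is now bounded above, $e^K$ extends continuously by zero to the boundary of the triangle $0<u<v<1$. For $g=1$, the integrand (2.4) is $O(ne^{(n-n_0)K})$ uniformly in $(u,v)$, with a fixed $n_0$. Thus $n^{-1}\log Z_n\to\max_zK$, and the complement of any neighborhood of the maximizers makes an exponentially small relative contribution. By (3.2),

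$$\max_zK(\lambda,z)=\lambda^2/2,\qquad 0<\lambda<\tau.\tag{3.3}$$

At a maximizer, define $a,b$ by $N/\gamma=e^{r+\lambda a}=e^{-s+\lambda b}$. The function $K(\lambda,z)-\lambda^2/2$ is maximal there in all three variables. So (2.1) gives

$$Q(u)\le a\le Q(u+),\qquad Q(v)=b=Q(v+),\qquad \gamma T=\lambda.\tag{3.4}$$

Equation (3.3) can be written in either of the forms

$$\gamma\lambda a=\lambda^2/2-(1-\beta)r+\beta s,\qquad \gamma\lambda b=\lambda^2/2-\alpha r+(1-\alpha)s.\tag{3.5}$$

Let $\Omega$ be the set of $\lambda\in(0,\tau)$ for which $\lambda/\gamma$ is not an atom of $F$. It omits only countably many points. For $\lambda\in\Omega$ the variable $\zeta$ is nondegenerate at every maximizer, so

$$e_1:=\lambda-\gamma a>0,\qquad e_2:=\gamma b-\lambda>0.$$

The mean $T$ is nondecreasing in $\lambda,r,s$. It increases strictly when $z$ is increased from a point where $\zeta$ is nondegenerate. For $\lambda_1\le\lambda_2$, with coordinatewise minimum and maximum,

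$$K(\lambda_1,z_1)+K(\lambda_2,z_2)\le K(\lambda_1,z_1\wedge z_2)+K(\lambda_2,z_1\vee z_2).\tag{3.6}$$

To see this, first let $\lambda_1=\lambda_2$. Equality holds unless the two intervals $(u,v)$ are nested. In the nested case, (3.6) reads $(N_1+N_2+N_3)N_2\le(N_1+N_2)(N_2+N_3)$, where the $N_j$ are the integrals over the three subintervals. Raising $\lambda_2$ preserves the inequality, since $K_\lambda=\gamma T$ is nondecreasing in $z$.

If $z_1,z_2$ are maximizers for $\lambda_1,\lambda_2$, then by (3.6) so are $z_1\wedge z_2$ and $z_1\vee z_2$, respectively. When $\lambda_1=\lambda_2\in\Omega$, these two points have the same $T$ by (3.4), so they coincide. Hence on $\Omega$ the maximizer is unique, and $r$, $s$ and $b=Q(v)$ are nondecreasing functions of $\lambda$.

**Step 3: the maximizer for large $\lambda$.** Put

$$\rho=\frac{1-\alpha+\beta}{2(1-\alpha)}<1,\qquad \nu=\frac{\rho^2}{2(1-\alpha)}.$$

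We claim that for $\lambda\in\Omega$, $\lambda\ge C$,

$$e_2=O(\lambda^{-1}),\quad V=O(\lambda^{-2}),\quad s=\frac{\lambda^2}{2(1-\alpha)}+O(1),\quad \gamma a=\rho\lambda+O(\lambda^{-1}),\tag{3.7}$$

$$-\log u\asymp e^{-\nu\lambda^2}.\tag{3.8}$$

*Proof of (3.7).* Since $r\le\log(1/\alpha)$ and $s\ge\log\beta$, (3.5) gives $\gamma a\ge\lambda/2-C/\lambda$. Hence $1-u\le\mathbf P\{X_1\ge a\}\le1/2$, and $r=O(1)$. The second identity in (3.5) becomes

$$(1-\alpha)s=\tfrac12\big[(\gamma b)^2-e_2^2\big]+O(1).$$

Compare this with $\beta e^{-s}=1-v\le\mathbf P\{X_1\ge b\}$ and (3.1). We get $e_2=O(1)$ and $1-v\asymp\exp\{-(\gamma b)^2/(2(1-\alpha))\}$. Using (3.1) again, together with $\gamma<1-\alpha$, we find for all $h\ge0$ that

$$\mathbf P\{X_1\ge b-h\}\le C(1-v)e^{\gamma^2bh/(1-\alpha)}\le C(1-v)e^{(1-c)\lambda h}.$$

The density $e^{\lambda Q}/N$ equals $\frac\beta{\gamma(1-v)}e^{-\lambda(b-Q)}$. It follows that $\mathbf P\{j\le\lambda(b-\zeta)<j+1\}\le Ce^{-cj}$ for $j\ge0$. Since $\zeta\le b$ and $e_2=\gamma\mathbf E(b-\zeta)$, this proves the first two estimates. The other two follow from (3.5).

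*Proof of (3.8).* The upper bound follows from $1-u\le\mathbf P\{X_1\ge a\}$, (3.1) and (3.7). For the lower bound, (3.7) lets us choose $l=\rho\lambda+O(1/\lambda)$ in $\Omega$ with $b(l)>a(\lambda)$. Then $v(l)>u(\lambda)$ by (3.4), so

$$1-u(\lambda)\ge\beta e^{-s(l)}\ge ce^{-\nu\lambda^2}.$$

We also need absolute continuity of $r$. Take $C\le\lambda_1<\lambda_2$ in $\Omega$, with maximizers $(u_j,v_j)$. By (3.4) and the monotonicity of $T$,

$$\lambda_2-\lambda_1\ge\gamma\big[T(\lambda_2;u_2,v_2)-T(\lambda_2;u_1,v_2)\big]\ge e_1(\lambda_2)\,\frac{\int_{u_1}^{u_2}e^{\lambda_2Q}}{\int_{u_1}^{v_2}e^{\lambda_2Q}}.$$

Here $e_1(\lambda_2)\ge1$ by (3.7), and $0\le Q\le t/(2\gamma)$ on $(u_1,v_2)$. Thus $u$ and $r$ extend to Lipschitz functions on $[C,\tau)$, with a Lipschitz constant that may depend on $t$.

**Step 4: the factor in front of the exponential.** Call $\lambda\in\Omega\cap[C,\tau)$ *regular* if $r$ and $s$ have finite derivatives there, taken along $\Omega$. By monotonicity, almost every point of $[C,\tau)$ is regular. At such a point (3.5) gives

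$$\gamma\lambda a'=e_1-(1-\beta)r'+\beta s',\qquad \gamma\lambda b'=(1-\alpha)s'-e_2-\alpha r'.\tag{3.9}$$

Since $b'\ge0$,

$$(1-\alpha)s'\ge e_2+\alpha r'>0.\tag{3.10}$$

Put $Q_1(r)=Q(\alpha e^r)$. By (3.4), the points $(r(l),a(l))$, $l\in\Omega$, lie on the graph of this monotone function with its jumps filled in.

*Case $r'>0$.* Squeeze $r+h$ between $r(l_-)$ and $r(l_+)$, where $l_\pm=\lambda+h/r'+o(h)$ belong to $\Omega$. This gives $Q_1(r+h)=a+ph+o(h)$ with $p=a'/r'$. In the same way $Q$ is differentiable at $v$, with $q=b'/s'$. Therefore, for $h\in\mathbb R^2$,

$$K(\lambda,z+h)=\lambda^2/2-\tfrac12h^\top Hh+o(|h|^2).\tag{3.11}$$

By (3.9), $1-\beta+\gamma\lambda p=(e_1+\beta s')/r'$ and $1-\alpha-\gamma\lambda q=(e_2+\alpha r')/s'$. So (2.3) becomes

$$\gamma Dr's'=e_1e_2+\alpha e_1r'+\beta e_2s'.$$

At this point $T_\lambda=V$, $\gamma T_r=\alpha(T-a)$ and $\gamma T_s=\beta(b-T)$. Differentiating $\gamma T=\lambda$ and using (3.7), we get

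$$\alpha e_1r'+\beta e_2s'=\gamma(1-\gamma V)\asymp1.\tag{3.12}$$

Also $0<e_1e_2\le C$, so $Dr's'\asymp1$. In particular, $H$ is positive definite. Laplace's method in Lemma 2.1 now gives

$$Z_n(\lambda)e^{-n\lambda^2/2}\sim D^{-1/2}\exp\{(w_1-w_1^0)\lambda a+(w_2-w_2^0)\lambda b\},\qquad D^{-1}\asymp r's'.\tag{3.13}$$

*Case $r'=0$.* Now $a'>0$ by (3.9). Fix any $p>0$ and take $l=\lambda+ph/a'+o(h)$ in $\Omega$. Then $r(l)=r+o(h)$ and $a(l)=a+ph+o(h)$. Hence $Q_1(r+h)\ge a+ph+o(h)$ for $h>0$, and the reverse inequality holds for $h<0$.

For either sign of $h$, using this linear function in place of $Q_1$ can only increase the increment of $N$, up to $o(h^2)$. Thus (3.11) holds with "$\le$", for every $p>0$ and with $q=b'/s'$. Since $1-\alpha-\gamma\lambda q=e_2/s'>0$, we have $D\to\infty$ as $p\to\infty$. The factor $\phi_n$ is bounded near the maximizer, so

$$Z_n(\lambda)e^{-n\lambda^2/2}\to0.\tag{3.14}$$

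The function $r$ is Lipschitz, and it is nonconstant by (3.8). So $r'>0$ at two distinct regular points. By (3.2) and (3.13), $P_n$ is bounded at both. As $P_n(0)=0$, its coefficients are bounded. Then (3.2) excludes (3.14), and $r'>0$ at every regular point.

Pass to a subsequence along which $P_n$ and $w_j-w_j^0$ converge, and put

$$\psi(\lambda)=\sqrt{r's'}\;e^{\nu\lambda^2/2}.$$

By (3.7), $\lambda a=\rho\lambda^2/\gamma+O(1)$ and $\lambda b=\lambda^2/\gamma+O(1)$. So (3.2) and (3.13) yield a polynomial $P$ of degree at most two such that

$$P(0)=0,\qquad |\log\psi(\lambda)-P(\lambda)|\le B+C\quad\text{at all regular points.}\tag{3.15}$$

**Step 5: conclusion.** Let $I_l=[l,\,l+C_1/l]$ for $C\le l\le\tau/2$. If $C_1=C_1(\alpha,\beta)$ is large enough, then (3.7), (3.8) and the absolute continuity of $r$ give

$$\int_{I_l}r'\asymp e^{-\nu l^2},\qquad \int_{I_l}s'\le C.$$

By the Schwarz inequality $\int_{I_l}\psi\le C$. So $I_l$ contains a regular point with $\psi\le Cl$.

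The interval also contains a regular point with $r'\ge cle^{-\nu l^2}$. By (3.7) and (3.12), at that point either $s'\ge cl$ or $r'\ge c/l$. In the second case $s'\ge c/l$ as well, by (3.10). In both cases $\psi\ge cl$.

We can therefore choose regular points $\lambda_1\in I_{\tau/\log\tau}$, $\lambda_2\in I_{\tau/4}$ and $\lambda_3\in I_{\tau/2}$ with

$$\psi(\lambda_1)\ge ct/\log t,\qquad \psi(\lambda_2)\le Ct,\qquad \psi(\lambda_3)\ge ct.$$

To prove (1.4) we may assume $B\le\log t$. Then (3.15) gives $P(\lambda_2)\le2\log t+C$ and $P(\lambda_3)\ge-C$. The function $P(\lambda)/\lambda$ is affine. With $\chi=(\lambda_2-\lambda_1)/(\lambda_3-\lambda_2)\in(0,2)$ we obtain

$$\frac{P(\lambda_1)}{\lambda_1}=(1+\chi)\frac{P(\lambda_2)}{\lambda_2}-\chi\frac{P(\lambda_3)}{\lambda_3}\le C\,\frac{\log t}t.$$

Hence $P(\lambda_1)\le C$, and (3.15) at $\lambda_1$ gives $B\ge\log t-\log\log t-C$.

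Finally, let $L_n=S_n$ with constant normalization. Then $P_n=0$ and $w_j=w_j^0$, so $P(\lambda)=\nu\lambda^2/2$. Now (3.15) at $\lambda_2$ gives $B\ge ct^2-C$. ∎

**Proof of Theorem 1.2.** It suffices to construct $F$ with property (a) such that, for $\lambda$ near $0$,

$$\Lambda(\lambda)=\mu\lambda+\sigma^2\lambda^2/2,\qquad D(\lambda)=e^{-2\theta\lambda}.\tag{3.16}$$

Indeed, Lemma 2.2 then gives, uniformly for small $\lambda\ge0$,

$$\mathbf P\{S_n>\mu+\sigma^2\lambda\}\sim e^{\theta\lambda}\big[1-\Phi(\lambda\sigma\sqrt n)\big]\sim1-\Phi\Big(\lambda\sigma\sqrt n-\frac\theta{\sigma\sqrt n}\Big).$$

The lower tail is treated in the same way. This proves (b), except possibly for $x=O(n^{-1/2})$, where the same formulas show that both tails tend to $1/2$.

**Step 1: initial values.** In this step all quantities refer to $Q_0=F_0^{-1}$. We first reduce the case $\kappa_3\Delta=0$ to the case $\kappa_3\Delta<0$.

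Take a small $h>0$. By (i), there is $u_1>\alpha$ with $Q_0(u_1+)<\xi_\alpha+h$. Replace $Q_0$ by $Q_0\vee(\xi_\alpha+h)$ on $(u_1,1)$. This preserves (i), (ii) and both quantiles, and changes $F_0$ only on $[\xi_\alpha,\xi_\alpha+h]$. It raises $\mathbf EW$ by some $\epsilon\in(0,h]$, so it strictly lowers $\Delta$. It changes $\kappa_3$ by $3(d_1^2-\sigma^2+O(h))\epsilon$. The mirror operation at $\xi_{1-\beta}$ raises $\Delta$ and changes $\kappa_3$ by $-3(d_2^2-\sigma^2+O(h))\epsilon$.

If $\kappa_3=0$, then $d_1,d_2>\sigma$. Indeed, $\widetilde W=W-\mathbf EW$ takes at least three values by (ii), so

$$0>\mathbf E(\widetilde W-d_2)(\widetilde W+d_2)^2=d_2(\sigma^2-d_2^2),$$

and the argument for $d_1$ is symmetric. So when $\kappa_3\Delta=0$, we make the product negative by the first operation if $\kappa_3\ge0\ge\Delta$, and by the second otherwise.

We may thus assume $\kappa_3\Delta\ne0$. Choose $p_0,q_0>0$, and then $\theta$, so that

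$$\beta d_2^2q_0-\alpha d_1^2p_0=-\kappa_3/3,\qquad (1-\alpha)p_0-(1-\beta)q_0=-2\theta.\tag{3.17}$$

If $\kappa_3\Delta<0$, take $(p_0,q_0)=-\frac{\kappa_3}{3\Delta}(1-\beta,\,1-\alpha)$, which gives $\theta=0$. The two equations correspond to the skewness and bias terms of the Edgeworth expansion in [7].

**Step 2: a family of modifications.** For small $\delta>0$, let $\mathcal C$ be the set of pairs of continuous functions

$$\mathsf p:[-\delta,\delta]\to[p_0/2,2p_0],\qquad \mathsf q:[-\delta,\delta]\to[q_0/2,2q_0].$$

It is closed and convex in the uniform norm. Given such a pair, set

$$Q(\alpha e^r)=\xi_\alpha+\int_0^r\mathsf p,\qquad Q(1-\beta e^{-s})=\xi_{1-\beta}+\int_0^s\mathsf q,\qquad |r|,|s|\le\delta.$$

On the three remaining intervals of $(0,1)$, let $Q(u)$ be the point nearest to $Q_0(u)$ in, respectively,

$$(-\infty,Q(\alpha e^{-\delta})],\qquad [Q(\alpha e^\delta),Q(1-\beta e^\delta)],\qquad [Q(1-\beta e^{-\delta}),\infty).$$

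The left-continuous version of $Q$ is a quantile function. By (i), $Q-Q_0\to0$ uniformly as $\delta\to0$, and (a) holds for small $\delta$. All estimates below are uniform over $\mathcal C$ and small $\delta$.

For $|\lambda|,|r|,|s|<\delta$, the Hessian of $K$ in $z$ is within $O(\delta)$ of the negative definite matrix $-H|_{\lambda=0}$. Also $\nabla_zK(\lambda,0)=O(|\lambda|)$. Hence, for some $c>0$ and all $|\lambda|\le c\delta$, there is a unique critical point $z(\lambda)$ in this square, and $|z(\lambda)|\le\delta/2$. It is $C^1$ in $\lambda$ and, by uniqueness, jointly continuous in $(\lambda,\mathsf p,\mathsf q)$.

Along this curve put $a=Q(u)$, $b=Q(v)$, $p=\mathsf p(r)$ and $q=\mathsf q(s)$, so that $a'=pr'$ and $b'=qs'$. Let $W_\lambda$ be the mixture of $a$, $b$ and $\zeta$ with weights $\alpha,\beta,\gamma$. Since $A_1=A_2=1$, its law is that of $a\vee(X_1\wedge b)$ tilted by $e^{\lambda x}/M$, where

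$$M=N/\gamma=e^{r+\lambda a}=e^{-s+\lambda b}.\tag{3.18}$$

From now on $d_1=\mathbf EW_\lambda-a$, $d_2=b-\mathbf EW_\lambda$, and $\kappa_2,\kappa_3$ are the central moments of $W_\lambda$. As $\delta\to0$, these tend uniformly to their values for $F_0$.

Differentiating the tilted integrals gives $(\log M)'=\mathbf EW_\lambda+\lambda(\alpha a'+\beta b')$. For smooth $f$, with $\bar f=\mathbf Ef(W_\lambda)$, it also gives

$$\frac{d\bar f}{d\lambda}=\operatorname{Cov}(f(W_\lambda),W_\lambda)+\alpha a'\big[f'(a)+\lambda(f(a)-\bar f)\big]+\beta b'\big[f'(b)+\lambda(f(b)-\bar f)\big].\tag{3.19}$$

Comparing the formula for $(\log M)'$ with (3.18), we obtain

$$(1+\lambda(1-\alpha)p)\,r'-\lambda\beta q\,s'=d_1,\qquad \lambda\alpha p\,r'+(1-\lambda(1-\beta)q)\,s'=d_2.\tag{3.20}$$

This system has determinant $D=1+O(\delta)$. So $r'$ and $s'$ are bounded above and below by positive constants. By (3.19), $d_1,d_2,\kappa_3$ are then uniformly Lipschitz in $\lambda$.

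Put

$$y=\beta d_2b'-\alpha d_1a',\qquad R=\alpha a'(d_1^2-\kappa_2)+\beta b'(d_2^2-\kappa_2).$$

Since $\Lambda'=\gamma T=\mathbf EW_\lambda-\alpha a-\beta b$, formula (3.19) yields

$$\Lambda''=\kappa_2+\lambda y,\qquad \kappa_2'=\kappa_3+2y+\lambda R.\tag{3.21}$$

Solving (3.20), we also find

$$Dy=\beta d_2^2q-\alpha d_1^2p+\lambda Gpq,\qquad G=\beta(1-\alpha)d_2^2-2\alpha\beta d_1d_2+\alpha(1-\beta)d_1^2.\tag{3.22}$$

**Step 3: the fixed point.** Define

$$y^*(\lambda)=-\lambda^{-3}\int_0^\lambda l^2\big[\kappa_3(l)+lR(l)\big]\,dl,\qquad y^*(0)=-\kappa_3(0)/3.$$

For $\lambda\neq0$ it satisfies

$$\lambda\,(y^*)'+3y^*+\kappa_3+\lambda R=0.\tag{3.23}$$

As $\kappa_3$ is Lipschitz and $R$ is bounded, $3y^*+\kappa_3=O(|\lambda|)$. So $y^*$ is uniformly Lipschitz.

Consider the following equations for $(\pi_1,\pi_2)$, where the first right side is read as $-2\theta$ at $\lambda=0$:

$$\begin{aligned}(1-\alpha)\pi_1-(1-\beta)\pi_2-\gamma\lambda\pi_1\pi_2&=(e^{-2\theta\lambda}-1)/\lambda,\\ \beta d_2^2\pi_2-\alpha d_1^2\pi_1+\lambda G\pi_1\pi_2&=e^{-2\theta\lambda}y^*.\end{aligned}\tag{3.24}$$

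As $\delta\to0$, the parameters $(\lambda,d_1,d_2,y^*)$ tend uniformly to a point at which (3.24) reduces to (3.17). The Jacobian there is $\Delta\ne0$. By the implicit function theorem, (3.24) has a solution close to $(p_0,q_0)$ that depends smoothly on these four parameters. Fix $\delta$ so small that this solution exists and lies in $[p_0/2,2p_0]\times[q_0/2,2q_0]$ for all pairs in $\mathcal C$ and all $|\lambda|\le c\delta$.

Define a new pair by

$$\widetilde{\mathsf p}(r(\lambda))=\pi_1(\lambda),\qquad \widetilde{\mathsf q}(s(\lambda))=\pi_2(\lambda),\qquad |\lambda|\le c\delta,$$

and extend both functions continuously by constants to $[-\delta,\delta]$. This defines a map of $\mathcal C$ into itself.

The map is continuous. Indeed, the curve $z(\lambda)$ depends continuously on the pair, in the uniform norm. Hence so do $p,q,d_j,\kappa_j$ and the inverse functions of $r$ and $s$, extended by constants. By (3.20), so do $r',s',R$ and $y^*$.

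The image of the map is relatively compact. Indeed, $\pi_1,\pi_2$ are uniformly Lipschitz and $r',s'$ are bounded below, so the image consists of uniformly Lipschitz functions. Schauder's theorem now gives a fixed point.

At the fixed point $(p,q)=(\pi_1,\pi_2)$. By (2.3), the first equation in (3.24) says that $D=e^{-2\theta\lambda}$. The second, together with (3.22), gives $y=y^*$. By (3.21) and (3.23), for $\lambda\ne0$,

$$\Lambda'''=\kappa_3+3y+\lambda R+\lambda y'=0.$$

Since $\Lambda$ is $C^2$, with $\Lambda(0)=0$, $\Lambda'(0)=\mu$ and $\Lambda''(0)=\kappa_2(0)=\sigma^2$, relation (3.16) follows. ∎
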